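\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\def\e{\mathbf e}
\def\f{\mathbf f}
\def\g{\mathbf g}
\def\w{\mathbf w}
\def\I{\mathbf I}
\def\M{\mathbf M}
\def\N{\mathbf N}
\def\V{\mathbf V}
\def\Z{\mathbf Z}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\X{\mathfrak X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf The Worst-Case Convergence Rate of the Randomized Exchange Algorithm for Optimal Approximate Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harman, Filov\'a and Richt\'arik proved that their randomized exchange algorithm (REX) converges for $D$-optimality. They gave no rate and left other criteria open. We show that the unmodified algorithm certifies efficiency $1-\epsilon$ within $O(1/\epsilon)$ iterations, for every outcome of its randomization. For $D$-optimality, the bound is polynomial in the number $m$ of parameters and in the batch size. It does not involve the number of design points, and the regressors enter only through the initial efficiency. The order $1/\epsilon$ is optimal. For a bounded batch size the leading term is $O(m/\epsilon)$, which is also optimal in $m$ when $\epsilon\geq 1/m$. The rate extends to $A$-optimality, $I$-optimality and other smooth criteria. On a fixed model, the designs themselves converge geometrically for every Kiefer criterion $\Phi_p$ with $-\infty<p<1$, whereas convergence can fail for $E$-optimality.
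\end{abstract}

\textbf{Keywords:} optimal approximate design, exchange algorithm, iteration complexity, D-optimality, A-optimality, Kiefer's criteria

\section{Introduction}

This paper studies how many iterations the algorithm REX of \cite{HFR} needs to compute an efficient approximate design for a regression model with uncorrelated errors.
\bigskip

Let $\X=\{1,\ldots,n\}$ be the design space, with regressors $\f(1),\ldots,\f(n)$ spanning $\R^m$. A design is an element $\w$ of the probability simplex $\Xi\subset\R^n$. It is called regular if its information matrix
\[
\M(\w)=\sum_{x\in\X}w_x\f(x)\f'(x)
\]
is non-singular. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm.
\bigskip

We maximize $\Phi(\M(\w))$ over $\Xi$. The criterion $\Phi$ is assumed to be continuous, concave and positively homogeneous on the non-negative definite matrices, and to be positive and twice continuously differentiable on the positive definite ones. The main examples are Kiefer's criteria (see \cite{Puk})
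\[
\Phi_p(\M)=\left(m^{-1}\tr\M^p\right)^{1/p}\quad(-\infty<p<1,\ p\neq0),\qquad \Phi_0(\M)=(\det\M)^{1/m},
\]
which for $p\leq 0$ vanish on singular matrices. The values $p=0$ and $p=-1$ give $D$- and $A$-optimality, and $I$-optimality reduces to $A$-optimality by a linear change of the regressors. The limit $\Phi_{-\infty}$, the smallest eigenvalue, is the non-differentiable criterion of $E$-optimality.
\bigskip

Let $\Phi^*$ be the optimal value, $\eff(\w)=\Phi(\M(\w))/\Phi^*$, and $\psi=\log\Phi$. For a regular design, put
\[
h(\w)=-\log\eff(\w),\qquad g_x(\w)=\f'(x)\nabla\psi(\M(\w))\f(x),\qquad G(\w)=\max_{x\in\X}g_x(\w).
\]
Our assumptions make $\Phi$ monotone in the Loewner order. Monotonicity, homogeneity and concavity give
\begin{equation}\label{eq:basic}
g_x(\w)\geq0,\qquad \sum_x w_xg_x(\w)=1,\qquad \eff(\w)\geq 1/G(\w).
\end{equation}
In particular, $G(\w)\geq1$. For $D$-optimality, $mg_x(\w)$ is the variance function $d_x(\w)=\f'(x)\M^{-1}(\w)\f(x)$. The stopping rule of REX uses the efficiency bound $1/G(\w)$.

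\subsection{Convergence results for exchange methods}

The vertex exchange method of B\"ohning \cite{Bohning} transfers weight from a support point with the smallest $g_x$ to a point with the largest $g_x$. In optimization it is known as the pairwise Frank--Wolfe method. Its analysis is obstructed by \emph{swaps}, which move an entire weight to an empty point. A swap may improve the criterion by an arbitrarily small amount without reducing the support. In the analysis of Lacoste-Julien and Jaggi \cite{LJ}, swaps cost a factor of order $n!$. The methods of \cite{TTP} and \cite{RZ} avoid this loss by changing the steps.
\bigskip

REX follows each B\"ohning exchange with a randomly ordered batch of further exchanges. The convergence theorem of \cite{HFR} says that its $D$-criterion values tend to the optimum. The proof excludes an infinite run of swaps by the finiteness of $\X$, and provides no rate. Somogyi, Rosa and Harman \cite{SRH} extended a simplified REX to multi-response models and Kiefer's criteria, with numerical evidence of convergence. The closest recent result is due to Harman \cite{Harman}. It concerns a related batch algorithm, BEX, for compound determinant criteria with a positive definite prior information matrix. This class includes $D$-, $A$- and $I$-optimality. For BEX, he proves almost sure convergence and, with the default batch sizes, a geometrically decreasing bound on the expected gap.
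\bigskip

Bounds that are uniform over all models are known for methods of a different type, which rescale all the weights in each step. For $D$-optimality, the algorithms analyzed by Khachiyan \cite{Khachiyan} and by Todd and Y{\i}ld{\i}r{\i}m \cite{TY} need $O(m/\epsilon)$ iterations after an initial phase. Zhao \cite{Zhao} proved global linear convergence of the latter algorithm. We know of no model-independent bound for REX.

\subsection{Summary of contributions}

Section \ref{S:rex} recalls REX and isolates the property of the criterion that drives the analysis. Section \ref{S:rates} states the results. Theorem \ref{T:main} gives the bound $O(1/\epsilon)$, free of $n$, and Theorem \ref{T:lower} gives lower bounds of the same order. Theorems \ref{T:linear} and \ref{T:kiefer} prove geometric convergence of the designs in every run and answer the convergence question of \cite{HFR} for Kiefer's criteria.
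\bigskip

The proofs are in the Appendix. The main new step is Lemma \ref{L:key}. It shows that the batch clears away the small weights responsible for unproductive swaps, so that the length of a run of such swaps is bounded by the batch size.

\section{Randomized exchange algorithm}\label{S:rex}

\subsection{REX}

An \emph{optimal exchange} for the pair $(u,v)$ replaces $\w$ by $\w+\alpha(\e_v-\e_u)$, where $\alpha$ maximizes the criterion over $[-w_v,w_u]$. As in the step formulas of \cite{HFR}, we take $\alpha=0$ if $\f(u)=\pm\f(v)$. The exchange is \emph{nullifying} if $\alpha$ is an endpoint of the interval, and \emph{effective} if $\alpha\neq0$. The \emph{gain} of one or several exchanges is the decrease of $h$ that they produce.
\bigskip

Fix a regular initial design $\w^0$ and a batch size $L\in\{1,\ldots,n\}$. In \cite{HFR}, $L=\min(\gamma m,n)$ with a tuning constant $\gamma\geq1/m$. Iteration $t=0,1,\ldots$ transforms $\w^t$ into $\w^{t+1}$ as follows.

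\begin{enumerate}
\item {\bf Leading exchange.} Let $k$ minimize $g_x(\w^t)$ over $\supp(\w^t)$ and let $l$ maximize it over $\X$. Perform the optimal exchange for $(k,l)$. This is the leading B\"ohning exchange (LBE).
\item {\bf Selection.} Let $S$ be the support, and let $H$ consist of $L$ points with the largest components of $\g$. Order $S$ and $H$ by uniform random permutations.
\item {\bf Batch.} For each $v\in H$ in turn, examine the pairs $(u,v)$, $u\in S$, in turn. We call this the \emph{pass} of $v$. If the LBE was nullifying, perform only the optimal exchanges that are nullifying. Otherwise, perform all of them.
\end{enumerate}

Each of $S$ and $H$ may be computed from the design just before or just after the LBE. Our results hold for all these conventions. We denote by $l^\circ\in H$ a maximizer of $\g$ at the design used to compute $H$, fixed before the permutations are drawn. Ties are broken arbitrarily unless stated otherwise. If $G(\w^t)=1$, the design is optimal and we keep it from then on. Otherwise the LBE moves a positive weight from $k$ to $l$ and has a positive gain. Throughout,
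\[
\lambda=L+1,\qquad K_0=|\supp(\w^0)|,\qquad h_t=h(\w^t).
\]

\subsection{The stability constant}

All designs visited by REX belong to the compact convex set $\Xi_0=\{\w:\eff(\w)\geq\eff(\w^0)\}$. Except in Theorem \ref{T:kiefer}, we assume that
\begin{equation}\label{eq:reg}
\text{all designs in $\Xi_0$ are regular.}
\end{equation}
This is automatic if $\Phi$ vanishes on singular matrices. We call $\kappa\geq1$ a \emph{stability constant} if every optimal exchange from $\w\in\Xi_0$ to $\tilde\w$ with gain $q\leq1/\kappa$ satisfies
\begin{equation}\label{eq:stab}
\|\g(\tilde\w)-\g(\w)\|_\infty\leq G(\w)\sqrt{\kappa q}.
\end{equation}

\begin{proposition}\label{P:kappa}
Let $R=\max_x\|\f(x)\|$.
\begin{itemize}
\item[(i)] For $D$-optimality, $\kappa=4m$ is a stability constant.
\item[(ii)] For $A$-optimality, $\kappa=9R^2\tr\M^{-1}(\w^0)$ is a stability constant.
\item[(iii)] Under \eqref{eq:reg}, a stability constant exists. If $\Phi$ vanishes on singular matrices, it can be chosen to depend only on $\Phi$, $R$ and $\Phi(\M(\w^0))$.
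\end{itemize}
\end{proposition}

\section{Convergence rates}\label{S:rates}

\subsection{Bounds independent of the size of the design space}

Let $T_\epsilon$ be the first $t$ such that $1/G(\w^t)\geq1-\epsilon$. This is the number of iterations that REX performs with the threshold efficiency $1-\epsilon$.

\begin{theorem}\label{T:main}
Let $0<\epsilon\leq1/2$, let $\kappa$ be a stability constant, and put $B=\kappa(3/\epsilon+h_0)$. Then $T=T_\epsilon$ satisfies
\begin{equation}\label{eq:main}
T\leq\lambda K_0+152\,\lambda^4B\quad\text{in every run},\qquad\quad
\E\,T\leq3\lambda K_0+1818\,\lambda^2B.
\end{equation}
In particular, for $D$-optimality these bounds hold in every model with $B=4m(3/\epsilon+h_0)$.
\end{theorem}

Since the efficiency never decreases, it follows that $1-\eff(\w^t)=O(1/t)$. For $D$-optimality, the initial design of Kumar and Y{\i}ld{\i}r{\i}m has $K_0=O(m)$ and $h_0=O(\log m)$ (see \cite{Todd}, Chapter 3). With this start,
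\[
\E\,T_\epsilon=O\big(L^2m(1/\epsilon+\log m)\big)
\]
with an absolute constant.

\subsection{Lower bounds}

\begin{theorem}\label{T:lower}
Consider $D$-optimality.
\begin{itemize}
\item[(i)] Let $m\geq2$ and $0<\epsilon\leq1/(4m)$. There are a model with $n=2m$ and an $m$-point initial design with $h_0\leq4\epsilon$ from which every sequence of optimal exchanges needs at least $m/(1024\epsilon)$ exchanges to reach efficiency $1-\epsilon$. Every run of REX needs at least $1/(3072L\epsilon)$ iterations.
\item[(ii)] Let $L\geq1$ and $1/m\leq\epsilon\leq1/3072$, and break ties in favor of smaller indices. There is a model in which every run of REX from any regular $m$-point design needs at least $m/(6144\epsilon)$ iterations to reach efficiency $1-\epsilon$.
\end{itemize}
\end{theorem}

Consider $m$-point initial designs with $h_0=O(1/\epsilon)$. For fixed $m\geq 2$ and $L$, the worst-case number of iterations is $\Theta(1/\epsilon)$, where the batch is truncated to $n$ points if necessary. For bounded $L$ and $\epsilon$ in the range of (ii), the leading term $m/\epsilon$ of Theorem \ref{T:main} cannot be improved.

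\subsection{Geometric convergence and Kiefer's criteria}

By Theorem \ref{T:lower}, no geometric rate holds uniformly over models. On each fixed model, however, REX converges geometrically, even if the optimal design is not unique. Define the relative gap
\[
\Delta(\w)=1-\frac{\min\{g_x(\w):x\in\supp(\w)\}}{G(\w)}.
\]
By \eqref{eq:basic},
\begin{equation}\label{eq:gap}
1\geq\Delta(\w)\geq1-1/G(\w)\geq1-e^{-h(\w)}.
\end{equation}

\begin{theorem}\label{T:linear}
Suppose that the Hessian of $\psi$ is negative definite at every positive definite matrix. Then there is $\mu\in(0,\kappa]$ such that $\Delta^2\geq\mu h$ on $\Xi_0$. For any such $\mu$ and $0<\epsilon<h_0$, the first time $T$ with $h_T\leq\epsilon$ satisfies \eqref{eq:main} with
\[
B=\frac{\kappa}{\mu}\Big(1+\log\frac{h_0}{\epsilon}\Big).
\]
In every run, $\w^t$ converges to an optimal design at a geometric rate.
\end{theorem}

For $0<p<1$, the criterion $\Phi_p$ is positive on non-zero singular matrices, and \eqref{eq:reg} may fail. The next theorem covers this case as well.

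\begin{theorem}\label{T:kiefer}
Let $m\geq2$. If $\Phi=\Phi_p$ with $-\infty<p<1$, then for every model, every regular initial design and every run, $\w^t$ converges to an optimal design at a geometric rate. For $E$-optimality, there are regular designs of arbitrarily small efficiency that no optimal exchange changes.
\end{theorem}

Thus no choice of a substitute for $\g$ makes REX convergent for all concave criteria.

\section{Conclusions}

The worst-case rate of REX for $D$-optimality is of order $1/t$, and the cost of swaps is controlled by the batch size, however large the design space is. Indeed, the proof of Theorem \ref{T:main} uses only that $H$ has at most $L$ points, one of which maximizes $\g$. It therefore applies unchanged to a compact set of regressors and a finitely supported initial design.
\bigskip

We have not determined the optimal dependence on $L$. For the choice $L=4m$ used in the experiments of \cite{HFR}, our leading terms are $O(m^3/\epsilon)$ in expectation and $O(m^5/\epsilon)$ in every run. The lower bound in Theorem \ref{T:lower}(ii), like the upper bounds for the methods of \cite{Khachiyan,TY}, is of order $m/\epsilon$. Our argument also relies on the LBE and on the restriction to nullifying exchanges, so it does not cover the simplified algorithm of \cite{SRH}.

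\appendix

\section{Proofs}

\subsection{Optimal exchanges}

Consider an optimal exchange from $\w\in\Xi_0$ to $\tilde\w$ that moves weight $\alpha>0$ from $u$ to $v$ and has gain $q$. The first-order condition and the concavity of $\psi$ give
\begin{gather}
g_v(\tilde\w)\geq g_u(\tilde\w),\quad\text{with equality if }\alpha<w_u,\label{eq:foc}\\
\alpha\,[g_v(\tilde\w)-g_u(\tilde\w)]\leq q\leq\alpha\,[g_v(\w)-g_u(\w)].\label{eq:gain}
\end{gather}
With $\M=\M(\w)$ and $\tilde\M=\M(\tilde\w)$, condition \eqref{eq:foc} implies
\begin{equation}\label{eq:focM}
\langle\nabla\psi(\tilde\M),\tilde\M-\M\rangle\geq0.
\end{equation}
We will also use the function $\omega(\xi)=\xi-1-\log\xi\geq0$. Differentiation shows that
\begin{equation}\label{eq:omega}
\omega(\xi)\geq(\xi-1)^2/4\ \text{ for }0<\xi\leq2,\qquad\omega(\xi)>1/4\ \text{ for }\xi>2.
\end{equation}

\begin{proof}[Proof of Proposition \ref{P:kappa}]
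(i) Let $\xi_1,\ldots,\xi_m$ be the eigenvalues of $\tilde\M^{-1}\M$. By \eqref{eq:focM}, $\sum_i\xi_i\leq m$, so
\[
mq=-\sum_i\log\xi_i\geq\sum_i\omega(\xi_i).
\]
If $4mq\leq1$, then \eqref{eq:omega} gives $|\xi_i-1|\leq\sqrt{4mq}$ for all $i$. Since $g_x(\tilde\w)$ lies between $g_x(\w)\min_i\xi_i$ and $g_x(\w)\max_i\xi_i$, we obtain \eqref{eq:stab}.

(ii) Write $\V=\M^{-1}$, $\tilde\V=\tilde\M^{-1}$ and $\Z=\V-\tilde\V$. Here $g_x(\w)=\|\V\f(x)\|^2/\tr\V$ and $\tr\tilde\V=e^{-q}\tr\V$. By \eqref{eq:focM},
\[
q\tr\V\geq\tr\V-\tr\tilde\V=\tr\big(\tilde\V^2(\tilde\M-\M)\big)+\tr(\Z\M\Z)\geq\tr(\Z\M\Z).
\]
Moreover, $d_x(\w)\leq R^2\tr\V\leq\kappa/9$ for all $x$, which also shows that $\kappa\geq9$. Put $s=\sqrt{\kappa q}/3\leq1/3$, so that $q\leq s^2$. Then
\[
\|\Z\f(x)\|^2\leq d_x(\w)\tr(\Z\M\Z)\leq s^2\tr\V,
\]
and hence $\big|\sqrt{g_x(\w)}-e^{-q/2}\sqrt{g_x(\tilde\w)}\big|\leq s$. As $G(\w)\geq1$, this yields
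\[
-2sG(\w)\leq g_x(\tilde\w)-g_x(\w)\leq\big[e^{s^2}(1+s)^2-1\big]G(\w).
\]
The bracket is convex in $s$, vanishes at $0$, and is less than $1$ at $s=1/3$. It is therefore at most $3s$.

(iii) We use a local form of the standard co-coercivity argument (cf.\ \cite{Nesterov}, Theorem 2.1.5). Let $\mathcal M$ be a compact convex set of positive definite matrices containing $\M(\Xi_0)$. If $\Phi$ vanishes on singular matrices, take all non-negative definite matrices with trace at most $R^2$ and criterion value at least $\Phi(\M(\w^0))$. Choose $r>0$ so that the closed $r$-neighborhood of $\mathcal M$ consists of positive definite matrices. Choose $\beta>0$ that bounds the Hessian of $\psi$ on this neighborhood and such that $\beta r$ is at least the diameter of $\nabla\psi(\mathcal M)$.

For $\Z=\nabla\psi(\M)-\nabla\psi(\tilde\M)$, smoothness, concavity and \eqref{eq:focM} give
\[
\psi(\M)+\frac{\langle\nabla\psi(\M),\Z\rangle}{\beta}-\frac{\|\Z\|^2}{2\beta}
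\leq\psi(\M+\Z/\beta)
\leq\psi(\tilde\M)+\frac{\langle\nabla\psi(\tilde\M),\Z\rangle}{\beta}.
\]
Thus $\|\Z\|^2\leq2\beta q$, and $\kappa=\max(1,2\beta R^4)$ satisfies \eqref{eq:stab}.
\end{proof}

\begin{lemma}\label{L:step}
Let $\w\in\Xi_0$, $w_u>0$ and $\theta=g_v(\w)-g_u(\w)>0$. If an optimal exchange for $(u,v)$ does not move the entire weight of $u$ to $v$, then
\[
q\geq\frac{\theta^2}{4\kappa G^2(\w)}\qquad\text{and}\qquad w_u>\frac{\theta}{4\kappa G^2(\w)}.
\]
\end{lemma}

\begin{proof}
We have $0<\alpha<w_u$, so \eqref{eq:foc} holds with equality and $\|\g(\tilde\w)-\g(\w)\|_\infty\geq\theta/2$. If $q\leq1/\kappa$, the first claim follows from \eqref{eq:stab}. Otherwise it follows from $\theta\leq G(\w)$. The second claim follows from $q\leq\alpha\theta<w_u\theta$.
\end{proof}

\subsection{Runs of swaps}

Call an iteration \emph{free} if its LBE is not nullifying. In any other iteration, each effective exchange moves an entire weight. If the receiving point was empty, the exchange is a swap. Otherwise it is a \emph{merge}, and it reduces the support size by one. A non-free iteration without a merge is a \emph{swap iteration}.

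\begin{lemma}\label{L:count}
A swap iteration has at most $\lambda^2$ effective exchanges. At most four of them occur up to the end of the first pass.
\end{lemma}

\begin{proof}
When the first pass begins, the only point of $S$ that can be empty is $k$. The pass of $v$ preserves the number of occupied points in $S\cup\{v\}$, so it increases the number of empty points of $S$ by at most one. Hence at most $j$ points of $S$ are empty when the $j$th pass begins.

The effective exchanges in the pass of $v$ alternately fill and empty $v$. Each point of $S$ is paired with $v$ once, so each emptying of $v$ fills a different point that was empty when the pass began. The $j$th pass therefore has at most $2j+1$ effective exchanges. Including the LBE, the total is at most $1+\sum_{j=1}^L(2j+1)=\lambda^2$.
\end{proof}

Fix an iteration $t$ and a number $\delta\in(0,1]$. Write $G=G(\w^t)$, and let $k,l,l^\circ,S,H$ refer to iteration $t$. A point $x$ is \emph{light} if
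\[
x\neq k,\qquad 0<w^t_x\leq\frac{\delta}{10\kappa G},\qquad g_x(\w^t)\leq(1-0.8\delta)G.
\]
The light points are determined before the permutations of iteration $t$ are drawn.

\begin{lemma}\label{L:key}
Suppose that $t,\ldots,t+W-1$ are swap iterations, where $W\geq1$, and that each of them starts at a design with $\Delta\geq\delta$.
\begin{itemize}
\item[(i)] If their total gain is less than $\delta^2/(121\kappa W\lambda^2)$, then there are at least $W-1$ light points, and $W\leq L$.
\item[(ii)] If there are at least two light points and the first pass of iteration $t$ is that of $l^\circ$, then iteration $t$ has gain at least $\delta^2/(484\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a stretch of the computation that starts at $\w^t$, contains at most $N$ effective exchanges, all of them swaps, and has total gain less than $\delta^2/(121\kappa N)$. We first describe what can happen during such a stretch.

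Define the \emph{level} of a point $x$ as $g_x(\w)/G$, where $\w$ is the current design and $G$ stays fixed. Let $q_i$ be the gain of the $i$th effective exchange, $s_i=\sqrt{\kappa q_i}$, and $\rho_i$ the largest absolute change of the level of a point in this exchange. Induction with \eqref{eq:stab} gives $\rho_i\leq s_i\prod_{j<i}(1+s_j)$. The Cauchy--Schwarz inequality gives $\sum_is_i\leq\delta/11$. Hence
\begin{equation}\label{eq:var}
\sum_i\rho_i\leq\prod_i(1+s_i)-1\leq e^{\delta/11}-1\leq0.1\delta.
\end{equation}

Regard each positive weight of $\w^t$ as a \emph{particle}, which keeps its mass and is moved by swaps. Its level is the level of the point it occupies. By \eqref{eq:foc}, the $i$th exchange lowers the level of a particle by at most $\rho_i$, whether or not the particle moves. The following facts hold during the stretch.
\begin{itemize}
\item[(a)] Between any two moments, the level of a point changes by at most $0.1\delta$, and the level of a particle falls by at most $0.1\delta$.
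\item[(b)] A point that has the maximum level at some moment has level at least $1-0.1\delta$ from then on. The same bound holds for a particle once an LBE has moved it.
\item[(c)] If the pair $(u,l^\circ)$ is examined in iteration $t$ while $u$ has level at most $1-0.7\delta$ and $0<w_u\leq\delta/(10\kappa G)$, then the entire weight of $u$ moves to $l^\circ$.
\end{itemize}
Fact (a) follows from \eqref{eq:var}. For (b), the maximum level starts at $1$. Its decrease up to the moment in question and the later decrease of the level of the point or particle are bounded by disjoint parts of the sum \eqref{eq:var}. For (c), we have $\theta=g_{l^\circ}(\w)-g_u(\w)\geq0.6\delta G$ and $G(\w)\leq1.1G$. Therefore
\[
\frac{\theta}{4\kappa G^2(\w)}\geq\frac{0.6\delta}{4.84\kappa G}>w_u.
\]
By Lemma \ref{L:step}, the optimal exchange moves the entire weight. It is nullifying, so REX performs it.
\medskip

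(i) By Lemma \ref{L:count}, the $W$ iterations form a stretch as above with $N=W\lambda^2$. For $0\leq i<W$, let $\pi_i$ be the particle moved by the LBE of iteration $t+i$. Just before this LBE, its level is at most $(1-\delta)(1+0.1\delta)\leq1-0.9\delta$. By (a),
\begin{equation}\label{eq:low}
\text{$\pi_i$ has level at most $1-0.8\delta$ until the LBE of iteration $t+i$.}
\end{equation}
By (b), its level is at least $1-0.1\delta$ afterwards. Thus $\pi_0,\ldots,\pi_{W-1}$ are distinct.

Just after the LBE that moves $\pi_i$, the level of the receiving point exceeds that of the emptied point by at least $0.7\delta$. By \eqref{eq:gain}, the mass of $\pi_i$ is at most the total gain divided by $0.7\delta G$, which is less than $\delta/(10\kappa G)$. Since $\pi_0$ starts at $k$, the particles $\pi_1,\ldots,\pi_{W-1}$ start at $W-1$ distinct light points.

Now consider the moment at which the pass of $l^\circ$ begins in iteration $t$. By (b) and \eqref{eq:low}, none of $\pi_1,\ldots,\pi_{W-1}$ is at $l$ or $l^\circ$. If one of them were at a point $u\in S$, it would stay there until $(u,l^\circ)$ is examined. By (c), it would then move to $l^\circ$, contradicting \eqref{eq:low}. So all of them lie outside $S\cup\{l\}$. An occupied point outside this set must be an element of $H$ whose pass is already over, and there are at most $L-1$ such points. Hence $W-1\leq L-1$.
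\medskip

(ii) Suppose that the gain is smaller. By Lemma \ref{L:count}, the LBE and the first pass form a stretch as above with $N=4$. Light points differ from $k$ by definition, and from $l$ and $l^\circ$ by (a) and (b). They therefore belong to $S$ and keep their weights until they are paired with $l^\circ$. By (a) and (c), two of them give their weights to $l^\circ$.

There is no merge, so between these two exchanges $l^\circ$ must be emptied into a point of $S$ that was empty when the pass began. This point can only be $k$. But $k$ has level at most $1-0.9\delta$ throughout the stretch, and $l^\circ$ has level at least $1-0.1\delta$. This contradicts \eqref{eq:foc}.
\end{proof}

\subsection{Counting the iterations}

We charge merges to earlier increases of the support, as is done with drop steps in the analysis of away-step methods \cite{TY,LJ}. Lemma \ref{L:key} accounts for the swap iterations.

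\begin{proposition}\label{P:count}
Let $\varphi:[0,h_0]\to(0,\infty)$ be non-decreasing, with $\varphi^2$ Lipschitz with constant $\kappa$. Let $T$ be a stopping time such that $\Delta(\w^t)\geq\varphi(h_t)$ for all $t<T$. Then \eqref{eq:main} holds for every $B\geq\kappa\int_0^{h_0}\varphi(h)^{-2}\,\mathrm dh$.
\end{proposition}

\begin{proof}
We count only iterations before $T$. If a block of consecutive iterations starts at $t$ and has gain at least $\varphi^2(h_t)/(C\kappa)$, then it decreases $\kappa\int_0^h\varphi^{-2}$ by at least $1/C$. Consequently,
\begin{equation}\label{eq:budget}
\text{there are at most $CB$ disjoint blocks with this property.}
\end{equation}

By Lemma \ref{L:step}, a free iteration has gain at least $\Delta^2(\w^t)/(4\kappa)$, so there are at most $4B$ free iterations. Each adds at most $\lambda$ points to the support, namely $l$ and the points of $H$. No other iteration increases the support size. Thus at most $K_0-1+4\lambda B$ non-free iterations contain a merge. As $\lambda\geq2$, the number $J$ of iterations that are not swap iterations satisfies
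\begin{equation}\label{eq:J}
J\leq K_0-1+6\lambda B.
\end{equation}

At iteration $t$, use $\delta=0.9\varphi(h_t)$ in the definition of light points. Suppose that $W$ consecutive swap iterations start at $t$ and have total gain less than
\begin{equation}\label{eq:small}
\varphi^2(h_t)/(150\kappa W\lambda^2).
\end{equation}
The Lipschitz condition gives $\varphi^2(h_s)\geq(1-1/150)\varphi^2(h_t)\geq\delta^2$ for each of these iterations $s$. Also, \eqref{eq:small} is less than $\delta^2/(121\kappa W\lambda^2)$. Hence Lemma \ref{L:key}(i) applies.
\medskip

\emph{The bound for every run.} Divide the iterations into consecutive blocks of length $\lambda$. Since $\lambda>L$, a complete block of swap iterations has gain at least \eqref{eq:small} with $W=\lambda$. By \eqref{eq:budget}, there are at most $150\lambda^3B$ such blocks. At most $J$ other blocks are complete, and at most one is incomplete. By \eqref{eq:J},
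\[
T\leq\lambda(1+J+150\lambda^3B)\leq\lambda K_0+152\lambda^4B.
\]

\emph{The bound in expectation.} Consider the times $t<T$ divisible by three. Let $N_1$ be the number of them with at most one light point, and $N_2$ the number of the others. Then $T\leq3(N_1+N_2)$.

For a time of the first kind, either the block $t,t+1,t+2$ is incomplete, or it contains a non-swap iteration, or by Lemma \ref{L:key}(i) it has gain at least \eqref{eq:small} with $W=3$. Hence
\[
N_1\leq1+J+450\lambda^2B\leq K_0+6\lambda B+450\lambda^2B.
\]

For a time of the second kind, suppose that $l^\circ$ comes first in the order of $H$. By Lemma \ref{L:key}(ii), iteration $t$ either is not a swap iteration or has gain at least $\varphi^2(h_t)/(600\kappa)$. This can happen at most $J+600B$ times. Whether $t<T$ is a time of the second kind is known before the permutations are drawn, and $l^\circ$ then comes first with conditional probability $1/L$. Summing over $t$ gives
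\[
\E N_2\leq L(K_0+6\lambda B+600B).
\]
Since $4L\leq\lambda^2$, we obtain $\E(N_1+N_2)\leq\lambda K_0+606\lambda^2B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Take $\varphi(h)=\max(\epsilon,1-e^{-h})$. Its square is Lipschitz with constant $1/2$, and \eqref{eq:gap} gives $\Delta(\w^t)\geq\varphi(h_t)$ for $t<T_\epsilon$. The interval on which $\varphi=\epsilon$ has length at most $-\log(1-\epsilon)\leq3\epsilon/2$. On the rest of $[0,h_0]$, substitute $y=1-e^{-h}$ and use
\[
\frac1{y^2(1-y)}=\frac1{y^2}+\frac1y+\frac1{1-y}.
\]
This gives
\[
\int_0^{h_0}\frac{\mathrm dh}{\varphi^2(h)}\leq\frac3{2\epsilon}+\frac1\epsilon+\log\frac1\epsilon+h_0\leq\frac3\epsilon+h_0.
\]
The theorem follows from Propositions \ref{P:count} and \ref{P:kappa}(i).
\end{proof}

\subsection{Lower bounds}

In this subsection, $\mathbf b_1,\ldots,\mathbf b_m$ is the standard basis of $\R^m$.

\begin{proof}[Proof of Theorem \ref{T:lower}(i)]
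Let $\mathbf c_1,\ldots,\mathbf c_m$ be the columns of an orthogonal matrix whose squared entries are at most $1/2$. For example, take a block diagonal matrix of plane rotations by $\pi/4$, with one block $\I_3-\frac23\mathbf 1\mathbf 1'$ if $m$ is odd. The regressors are
\begin{equation}\label{eq:bases}
\mathbf b_1,\ldots,\mathbf b_m,\quad\sqrt{1+\eta}\,\mathbf c_1,\ldots,\sqrt{1+\eta}\,\mathbf c_m,
\end{equation}
where $\eta=4\epsilon\leq1/m$. Let $\w^0$ be uniform on the first basis.

If a design puts total weight $s$ on the second basis, the AM--GM inequality bounds its criterion value by $(1+\eta s)/m$. The uniform design on the second basis attains $\Phi^*=(1+\eta)/m$. Hence $h_0\leq\eta$, and efficiency $1-\epsilon$ requires $s\geq1/2$.

For each design visited, the eigenvalues $\xi_i$ of $m\M$ satisfy $\sum_i\xi_i\leq m+1$ and $\prod_i\xi_i\geq1$. Thus $\sum_i\omega(\xi_i)\leq1$, and all $\xi_i$ are less than $4$. Any two distinct regressors have Euclidean Gram determinant at least $1/2$. Their Gram determinant $D$ in the inner product given by $\M^{-1}$ is therefore at least $(m/4)^2/2=m^2/32$.

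Moving weight $\alpha>0$ from $u$ to $v$ multiplies $\det\M$ by $1+\alpha(d_v-d_u)-\alpha^2D$. For an optimal exchange, $d_v-d_u\geq2\alpha D$, so this factor is at least $1+\alpha^2m^2/32$. The product of all the factors is at most $(1+\eta)^m\leq1+2m\eta$. If $N$ exchanges of sizes $\alpha_1,\ldots,\alpha_N\geq0$ reach efficiency $1-\epsilon$, we conclude that
\[
\sum_i\alpha_i^2\leq256\epsilon/m,\qquad\sum_i\alpha_i\geq1/2.
\]
The Cauchy--Schwarz inequality gives $N\geq m/(1024\epsilon)$. An iteration of REX has at most $1+2mL\leq3mL$ exchanges.
\end{proof}

The second part rests on a lower bound for the support size, a standard device for Frank--Wolfe methods (see \cite{Jaggi}).

\begin{proof}[Proof of Theorem \ref{T:lower}(ii)]
For each pair $i<j$, take $L$ consecutively numbered copies of the regressor $\mathbf b_i+\mathbf b_j$. By the tie-breaking rule, $H$ always consists of the copies of a single regressor. So $\w^t$ uses at most $N=m+2t$ distinct regressors.

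Write $\frac m2\M(\w^t)=\mathbf X+\mathbf Y$, where $\mathbf X=\mathrm{diag}(x_1,\ldots,x_m)$ and $\mathbf Y=(y_{ij})$ has zero diagonal. Then $y_{ij}\geq0$, $x_i=\sum_jy_{ij}>0$ and $\sum_ix_i=m$. Both $\mathbf X+\mathbf Y$ and $\mathbf X-\mathbf Y$ are non-negative definite, and the former is non-singular. Hence the eigenvalues of $\mathbf X^{-1/2}(\mathbf X+\mathbf Y)\mathbf X^{-1/2}$ lie in $(0,2]$. They sum to $m$, so \eqref{eq:omega} gives
\[
-\log\det(\mathbf X+\mathbf Y)\geq\sum_i\omega(x_i)+\frac12\sum_{i<j}\frac{y_{ij}^2}{x_ix_j}.
\]
For $x>4$ we have $\omega(x)\geq0.4x$. If the $x_i$ exceeding $4$ sum to at least $m/4$, the first term is at least $m/10$. Otherwise, the $y_{ij}$ with $i<j$ and $x_i,x_j\leq4$ sum to at least $m/4$. At most $N$ of them are non-zero, so the second term is at least $m^2/(512N)$. Since $N\geq m$, the right-hand side is at least $m^2/(512N)$ in both cases.

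For the uniform design, $\frac m2\M$ has the eigenvalue $2$ once and the eigenvalue $1-1/(m-1)$ with multiplicity $m-1$. Its log-determinant is at least $-1$. Therefore
\[
h_t\geq\frac m{512N}-\frac1m.
\]
Efficiency $1-\epsilon$ implies $h_t\leq2\epsilon$. As $1/m\leq\epsilon$, this forces $m+2t\geq m/(1536\epsilon)$. The claim follows from $\epsilon\leq1/3072$.
\end{proof}

\subsection{Geometric convergence and Kiefer's criteria}

\begin{proof}[Proof of Theorem \ref{T:linear}]
The existence of $\mu$ follows from a known error bound argument (cf.\ \cite{BS}). On the compact convex set $\M(\Xi_0)$, the function $\psi$ is strongly concave with some modulus $\sigma>0$. The optimal information matrix $\M^*$ is thus unique, and $h(\w)\geq\frac\sigma2\|\M(\w)-\M^*\|^2$ on $\Xi_0$.

Hoffman's theorem \cite{Hoffman} bounds the distance to a non-empty polyhedron by a constant multiple of the violation of its defining linear constraints. Hence there is $C>0$ such that each $\w\in\Xi_0$ admits an optimal $\w^*$ with $\|\w^*-\w\|_1\leq C\|\M(\w)-\M^*\|$. The negative components of $\w^*-\w$ belong to $\supp(\w)$, so
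\[
h(\w)\leq\g'(\w)(\w^*-\w)\leq\tfrac12G(\w)\Delta(\w)\|\w^*-\w\|_1\leq C\,G(\w)\Delta(\w)\sqrt{h(\w)/(2\sigma)}.
\]
Since $G$ is bounded on $\Xi_0$, a suitable $\mu$ exists.

Proposition \ref{P:count} with $\varphi^2(h)=\mu\max(h,\epsilon)$ gives the stated bounds. In particular, $h_t$ tends to zero at a geometric rate in every run. By strong concavity and \eqref{eq:focM}, an exchange in iteration $t$ satisfies
\[
h_t\geq q\geq\tfrac\sigma2\,\alpha^2\|\f(v)\f'(v)-\f(u)\f'(u)\|^2.
\]
If the last norm is zero, then $\alpha=0$ by convention. There are finitely many pairs, and an iteration has at most $nL+1$ exchanges. Hence $\|\w^{t+1}-\w^t\|_1=O(\sqrt{h_t})$. Summation shows that $\w^t$ converges geometrically, and its limit is optimal.
\end{proof}

\begin{lemma}\label{L:range}
Let $0<p<1$, and let $\M,\N$ be non-negative definite matrices such that the range of $\N$ is not contained in the range of $\M$. Then $\Phi_p((1-s)\M+s\N)>\Phi_p(\M)$ for all sufficiently small $s>0$.
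\end{lemma}

\begin{proof}
Let $r$ be the rank of $\M$, and let $c>0$ be the $(r+1)$st largest eigenvalue of $\M+\N$. For $s\leq1/2$, the matrix $(1-s)\M+s\N$ dominates both $(1-s)\M$ and $s(\M+\N)$. The trace of its $p$th power is therefore at least $(1-s)^p\tr\M^p+(cs)^p$. This exceeds $\tr\M^p$ for small $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:kiefer}]
We first check that $\psi=\log\Phi_p$ has a negative definite Hessian. Let $\Z\neq\mathbf 0$ be symmetric. The concavity of $\Phi_p$ gives $\nabla^2\psi[\Z,\Z]\leq-\langle\nabla\psi,\Z\rangle^2$, so we may assume that $\langle\nabla\psi,\Z\rangle=0$. We have $\nabla\psi(\M)=\M^{p-1}/\tr\M^p$. In an eigenbasis of $\M$, with eigenvalues $\xi_i$, the formula for the derivative of a matrix function (\cite{Bhatia}, Section V.3) gives
\[
\nabla^2\psi[\Z,\Z]=\frac1{\tr\M^p}\sum_{i,j}\frac{\xi_i^{p-1}-\xi_j^{p-1}}{\xi_i-\xi_j}\,Z_{ij}^2<0,
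\]
where the quotient means $(p-1)\xi_i^{p-2}$ if $\xi_i=\xi_j$.
\medskip

\emph{Case 1: $-\infty<p\leq0$.} Condition \eqref{eq:reg} holds, and Theorem \ref{T:linear} applies.
\medskip

\emph{Case 2: $0<p<1$.} By Lemma \ref{L:range}, optimal exchanges preserve regularity and all optimal designs are regular. The singular designs form a compact set, so their efficiencies are bounded away from $1$. It suffices to prove that $\eff(\w^t)\to1$, since Theorem \ref{T:linear} then applies from some iterate on. We combine the finiteness argument of \cite{HFR} with a passage to the limit within a batch, similar to the one in \cite{Harman}.

Assume that no iterate is optimal. Then each iteration has a positive gain. Swaps and merges can produce only finitely many designs from a given one, so there are infinitely many free iterations. Pass to a subsequence of them along which $k,l,l^\circ$ and the ordered sets $S,H$ are constant, $\w^t$ converges to some $\bar\w$, and each intermediate design of the iteration converges.

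By monotonicity, all these limits have the same criterion value. On the segment between two consecutive intermediate designs, the criterion lies between its values at the endpoints. It is therefore constant on the limiting segment. Since $\tr\M^p$ is strictly concave on the non-negative definite matrices, the two limits have the same information matrix. So $\alpha(\f(v)\f'(v)-\f(u)\f'(u))\to\mathbf 0$, and our convention gives $\alpha\to0$. Thus all intermediate designs converge to $\bar\w$.

Write $\bar\M=\M(\bar\w)$. Each $u\in\supp(\bar\w)$ belongs to $S$, and the exchange for $(u,l^\circ)$ is performed. Its optimality gives, in the limit,
\begin{equation}\label{eq:limit}
\Phi_p\big(\M(\bar\w+\alpha(\e_{l^\circ}-\e_u))\big)\leq\Phi_p(\bar\M),\qquad0\leq\alpha\leq\bar w_u.
\end{equation}
By Lemma \ref{L:range}, $\f(l^\circ)$ lies in the range of $\bar\M$.

Let $\M_t\to\bar\M$ be the information matrices used to compute $H$, so that $l^\circ$ maximizes $\f'(x)\M_t^{p-1}\f(x)$. Suppose that $\bar\M$ is singular. Then $\|\M_t^{p-1}\|\to\infty$. Any accumulation point $\Z$ of $\M_t^{p-1}/\|\M_t^{p-1}\|$ is non-zero and non-negative definite, and $\Z\bar\M=\mathbf 0$ because $\M_t^p$ is bounded. It follows that
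\[
\max_x\f'(x)\Z\f(x)=\f'(l^\circ)\Z\f(l^\circ)=0,
\]
which is impossible because the regressors span $\R^m$. Hence $\bar\w$ is regular. Now \eqref{eq:limit} gives $G(\bar\w)=g_{l^\circ}(\bar\w)\leq g_u(\bar\w)$ for all $u\in\supp(\bar\w)$. By \eqref{eq:basic}, $G(\bar\w)=1$, and $\bar\w$ is optimal.
\medskip

\emph{Case 3: $E$-optimality.} Take the model \eqref{eq:bases} with any $\eta>0$. The uniform design on the first basis has information matrix $\I/m$ and efficiency $1/(1+\eta)$. Any two distinct regressors are linearly independent, so every effective exchange adds an indefinite matrix to $\I/m$. This strictly decreases the smallest eigenvalue. Hence every optimal exchange has $\alpha=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} Beck A, Shtern S (2017). Linearly convergent away-step conditional gradient for non-strongly convex functions. \emph{Mathematical Programming} 164, 1--27.

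\bibitem{Bhatia} Bhatia R (1997). \emph{Matrix Analysis}. Springer.

\bibitem{Bohning} B\"ohning D (1986). A vertex-exchange-method in D-optimal design theory. \emph{Metrika} 33, 337--347.

\bibitem{Harman} Harman R (2027). Compound determinant criteria for optimal experimental design. arXiv:2612.50308.

\bibitem{HFR} Harman R, Filov\'a L, Richt\'arik P (2020). A randomized exchange algorithm for computing optimal approximate designs of experiments. \emph{Journal of the American Statistical Association} 115, 348--361. arXiv:1801.05661.

\bibitem{Hoffman} Hoffman AJ (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263--265.

\bibitem{Jaggi} Jaggi M (2013). Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{Proceedings of the 30th International Conference on Machine Learning}, 427--435.

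\bibitem{Khachiyan} Khachiyan LG (1996). Rounding of polytopes in the real number model of computation. \emph{Mathematics of Operations Research} 21, 307--320.

\bibitem{LJ} Lacoste-Julien S, Jaggi M (2015). On the global linear convergence of Frank--Wolfe optimization variants. \emph{Advances in Neural Information Processing Systems} 28. arXiv:1511.05932.

\bibitem{Nesterov} Nesterov Y (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem{Puk} Pukelsheim F (2006). \emph{Optimal Design of Experiments}. SIAM.

\bibitem{RZ} Rinaldi F, Zeffiro D (2023). Avoiding bad steps in Frank--Wolfe variants. \emph{Computational Optimization and Applications} 84, 225--264.

\bibitem{SRH} Somogyi P, Rosa S, Harman R (2024). A randomized exchange algorithm for optimal design of multi-response experiments. arXiv:2407.16283.

\bibitem{Todd} Todd MJ (2016). \emph{Minimum-Volume Ellipsoids: Theory and Algorithms}. SIAM.

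\bibitem{TY} Todd MJ, Y{\i}ld{\i}r{\i}m EA (2007). On Khachiyan's algorithm for the computation of minimum-volume enclosing ellipsoids. \emph{Discrete Applied Mathematics} 155, 1731--1744.

\bibitem{TTP} Tsuji K, Tanaka K, Pokutta S (2021). Sparser kernel herding with pairwise conditional gradients without swap steps. arXiv:2110.12650.

\bibitem{Zhao} Zhao R (2023). An away-step Frank--Wolfe method for minimizing logarithmically-homogeneous barriers. arXiv:2305.17808.

\end{thebibliography}

\end{document}
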